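# Limits of Edge Ordering in the Pebble Game

Claude

*Autonomous unpublished manuscript*

## Abstract

For fixed $0\le l<2k$, the Basic Pebble Game finds a largest $(k,l)$-sparse subgraph of a graph with $n$ vertices and $m$ edges in $O(nm)$ time. The edges may be processed in any order, and experiments show that the choice matters. We study how much this freedom can gain in the worst case on simple graphs.

For $k\ge3$ and $l\ge2$, we construct $(k,l)$-tight graphs of bounded degree on which the game, with breadth-first searches started from both endpoints of the current edge, takes $\Omega(n^2/\log n)$ time. This holds for every edge order, every orientation of the inserted edges and every way of breaking ties.

On general simple graphs with $k\ge2$, even the best order can require $\Omega(n^2)$ time. This is tight up to a logarithmic factor: processing the vertices in random order takes $O(n^2\log n)$ expected time, without maintaining components. In contrast, a random order of the edges can take $\Omega(n^3)$ expected time.

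## 1 Introduction

A graph is $(k,l)$-sparse if every set $X$ of at least two vertices induces at most $k|X|-l$ edges. The standard way to find a largest sparse subgraph is the Pebble Game, which takes the edges one at a time and decides on each by a few graph searches. The size of the output does not depend on the order of the edges, but the running time does. We ask how fast the game becomes when the order is chosen as well as possible.

#### Historical overview

Sparsity matroids go back to Loréa [1]. Jacobs and Hendrickson [2] introduced the Pebble Game for $(k,l)=(2,3)$, Berg and Jordán [3] described it in terms of orientations, and Lee and Streinu [4] extended it to $0\le l<2k$. The basic version takes $O(nm)$ time. Maintaining components reduces this to $O(n^2+m)$, see Deák and Madarasi [5]. By other methods, sparse graphs can be recognized in subquadratic time [6].

#### Previous work

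Matúz [7] compared several edge-ordering heuristics experimentally, and proposed looking for orders that minimize the total time spent on graph traversals. Madarasi [8] tested many more ordering and orientation rules, including random edge orders and random vertex orders. He noted that on a path with $k=l=1$, one order takes linear time and another takes quadratic time, and he left the worst-case analysis of the heuristics open. Moukarzel [9] discussed planar rigidity instances that are slow under a random edge order. These examples concern particular orders. We know of no earlier superlinear lower bound valid for all orders, and of no ordering rule proved to make the basic version subcubic on all simple graphs.

#### Our results

Our main result, Theorem 3.1, concerns the game as specified in [7]. For $k\ge3$ and $2\le l<2k$, it gives tight graphs on which every execution takes $\Omega(n^2/\log n)$ time. Any execution on a tight graph takes $O(n^2)$ time, so no ordering or orientation rule improves this worst case by more than a logarithmic factor. The range includes the pair $(6,6)$ used for molecular graphs. For $l\le1$, every sparse graph can be processed without any search (Proposition 3.5). On tight graphs, the pairs $(2,2)$ and $(2,3)$ remain open.

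For general simple graphs and every $k\ge2$, the worst-case time of the best order lies between $\Omega(n^2)$ and $O(n^2\log n)$ (Theorems 4.1 and 4.3). The upper bound is attained in expectation by the random vertex order, whereas the random edge order can be cubic (Proposition 4.2).

The remainder of this section fixes the notation, and Section 2 recalls the game. Section 3 treats tight graphs, Section 4 treats graphs with rejected edges, and Section 5 lists open questions.

### 1.1 Definitions

All graphs are simple. The integers $k\ge1$ and $0\le l<2k$ are fixed, and hidden constants may depend on them. We write $i(X)$ for the number of edges induced by $X$, and put $f(X)=k|X|-i(X)$.

**Definition 1.1.** A graph on the vertex set $V$ is **sparse** if $f(X)\ge l$ whenever $|X|\ge2$. It is **tight** if, in addition, $f(V)=l$. A **block** of a sparse graph is a set $X$ with $|X|\ge2$ and $f(X)=l$. A **component** is an inclusion-wise maximal block, possibly $V$ itself. Two vertices are **linked** if some block contains both.

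**Definition 1.2.** A graph is **$s$-light** if $i(X)\le\frac65|X|$ whenever $|X|\le s$.

### 1.2 Properties of sparse graphs

Since $f$ is submodular, the union and the intersection of two blocks with at least two common vertices are blocks. Hence distinct components share at most one vertex and no edge. If edges are added and the graph stays sparse, then every block remains a block and gains no edge.

**Lemma 1.3.** *Let $k\ge2$. In an $s$-light sparse graph, a block containing two non-adjacent vertices has more than $s$ vertices.*

*Proof.* A block $X$ induces $k|X|-l\ge2|X|-3$ edges. If $|X|\le3$, then $X$ is a clique. If $|X|\ge4$, then $2|X|-3>\frac65|X|$. $\square$

**Lemma 1.4.** *There is an $\varepsilon>0$ such that, for every large $N$, there is a $4k$-regular, $\varepsilon N$-light graph $F_N$ on $N$ vertices with girth greater than $16k$. If $l\ge1$, then it can be chosen to have a tight spanning subgraph.*

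*Proof.* Fix $d\ge3$ and consider a uniformly random $d$-regular graph on $N$ vertices. It is $d$-connected with probability tending to one, and its girth exceeds any given constant with probability tending to a positive limit [10]. For every $\eta>0$ there is an $\varepsilon>0$ such that, with probability tending to one, at least $(d-2-\eta)|X|$ edges leave each set $X$ with $|X|\le\varepsilon N$ [11, Section 4.6]. Take $d=4k$ and $\eta=2/5$. Finally, for $1\le l<2k$, every $\max\{2k,2l\}$-connected graph has a tight spanning subgraph [12, Theorems 3.3 and 3.7]. $\square$

## 2 Overview of the Pebble Game

We use the rules of [7, Sections 2.1 and 4.2.2]. The number of pebbles on a vertex or a vertex set is denoted by $\operatorname{peb}$.

> **Algorithm 1: Basic Pebble Game**
>
> **Input:** A graph $G=(V,E)$.
>
> **Output:** A largest sparse subgraph of $G$.
>
> **Method:** Start with an empty digraph $D$ on $V$ and $k$ pebbles on each vertex. Take the edges $uv$ in any order.
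> - While $\operatorname{peb}(u)+\operatorname{peb}(v)\le l$, run a breadth-first search in $D$ from $\{u,v\}$ for a pebble on another vertex. If one is found, reverse the path to it and move the pebble to the first vertex of the path. Otherwise, reject $uv$ and take the next edge.
> - Once $u$ and $v$ hold more than $l$ pebbles, accept $uv$: insert it into $D$, directed away from an endpoint that has a pebble, and remove that pebble.
>
> Stop early if only $l$ pebbles remain.

An **execution** is determined by the edge order, the directions of the inserted edges, and the tie-breaking in the searches. These choices may depend on the whole input and the whole history. The **cost** of an execution is the sum, over all searches, of the number of visited vertices. If only visited vertices are reinitialized, as in [7], then the running time is $\Theta(n+m+\text{cost})$, including reading the input. Each edge needs at most $l+1$ searches.

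During a search, the **depth** $\operatorname{dep}(z)$ is the distance from $\{u,v\}$ to $z$ in $D$. A successful search returns a shortest path to a nearest pebble outside $\{u,v\}$. If this path has length $\delta$, then all vertices of depth less than $\delta$ are visited, and none of them except $u$ and $v$ holds a pebble.

Let $\operatorname{out}(X)$ be the number of arcs leaving $X$. The pebbles and the outgoing arcs of each vertex always number $k$ together. Thus, in the graph of the edges accepted so far,
$$\operatorname{peb}(X)+\operatorname{out}(X)=f(X).\tag{1}$$
We need the following standard consequences.

**Lemma 2.1.**

(a) *If $uv$ is rejected, then the vertices visited by its last search form a block, and $\operatorname{peb}(u)+\operatorname{peb}(v)=l$. An edge is rejected if and only if its endpoints are linked when it is processed.*

(b) *Let $X$ be a block and $R\subseteq X$ with $|R|\ge2$. If no arc goes from $R$ to $X\setminus R$, then $R$ contains every pebble of $X$ and the tail of every arc leaving $X$.*

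*Proof.* (a) No arc leaves the visited set $R$, so $l\le f(R)=\operatorname{peb}(u)+\operatorname{peb}(v)\le l$. Conversely, a block cannot hold $l+1$ pebbles.

(b) Equality must hold throughout $l\le\operatorname{peb}(R)+\operatorname{out}(R)\le\operatorname{peb}(X)+\operatorname{out}(X)=l$. $\square$

## 3 A lower bound for tight graphs

**Theorem 3.1.** *Let $k\ge3$ and $2\le l<2k$. For every large $n$, there is a tight graph on $n$ vertices, of maximum degree at most $4k+1$, on which every execution of Algorithm 1 has cost $\Omega(n^2/\log n)$.*

The bound carries over to the Component Pebble Game of [7], because no edge is rejected here and component detection moves no pebbles.

The graph consists of an expanding core and $\Theta(n/\log n)$ attached traps. Completing a trap leaves a pebble inside it that can only be recovered along a long path. We show that a breadth-first search follows such a path only after visiting a constant fraction of the core.

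### 3.1 The construction

Set
$$L=16k+1+\lceil\log_{5/4}n\rceil,\qquad h=(4k)^{l-1}L+2,\qquad q=\Big\lfloor\frac n{4h}\Big\rfloor,\qquad N=n-2hq\ge\frac n2 .$$
The graph $G$ is built from the following parts.

- The **core** is a tight spanning subgraph of $F_N$.
- A **strip** has vertices $p_1,\dots,p_h$. The first $2k+1$ of them induce $K_{2k+1}$ minus the edges of a path of length $l$. Each later vertex is joined to the $k$ vertices immediately preceding it. We write $P_j=\{p_1,\dots,p_j\}$ and call $p_1,\dots,p_{l-1}$ the **port vertices**.
- A **trap** consists of two strips, on $p_1,\dots,p_h$ and $p'_1,\dots,p'_h$, and the two **cross edges** $p_{h-1}p'_{h-1}$ and $p_hp'_h$. Its strip edges and cross edges are its **inner edges**.

Take the core and $q$ disjoint traps. Join each port vertex to the core by one **port edge**, so that every core vertex receives at most one port edge. This is possible since $(2l-2)q\le N$. The degrees are at most $4k+1$. Note that all strip neighbours of a port vertex lie in $P_{3k}$.

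**Lemma 3.2.** *The graph $G$ is tight, and $P_j$ is a block for $2k+1\le j\le h$. The vertex set $T$ of a trap has $f(T)=2l-2$.*

*Proof.* Any set of $s$ vertices has $f\ge s(2k+1-s)/2$, which is at least $2k-1$ for $2\le s\le2k-1$. A set of $2k$ vertices of $P_{2k+1}$ contains at least $l-2$ of the deleted edges, so it has $f\ge k+l-2\ge l$. Also $f(P_{2k+1})=l$. Adding a vertex of degree $k$ preserves tightness, so each $P_j$ with $j\ge 2k+1$ induces a tight graph. It follows that $f(T)=2l-2$.

Now attach the traps one at a time. Each brings $2h$ vertices and, together with its $2l-2$ port edges, $2hk$ edges. So it suffices to check sparsity.

Suppose that $W$ is a minimal set with $|W|\ge2$ and $f(W)<l$. Then $|W|\ge3$, and by minimality every vertex has more than $k$ neighbours in $W$. Divide $W$ into its parts in the old graph and in the two new strips. The edges between the parts form a matching, so every non-empty part has at least two vertices, and hence has $f\ge l$. According as one, two or three parts are non-empty, $f(W)$ is at least $l$, $\;2l-\max\{l-1,2\}$ or $3l-2l$. Each of these is at least $l$, a contradiction. $\square$

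### 3.2 Searches that reach the core

Fix an execution on $G$. Every edge is accepted, so every search succeeds.

**Lemma 3.3.** *Suppose that a search made for the edge $uv$ returns a path of length $\delta$, and some core vertex $c\notin\{u,v\}$ has depth at most $\delta-L$. Then the search visits more than $\varepsilon N$ vertices.*

*Proof.* Let $C$ be the set of core vertices other than $u$ and $v$. Let $R_r$ be the set of vertices reachable from $c$ in at most $r$ steps in $D[C]$. For $r<L$, the vertices of $R_r$ are visited and hold no pebble, so each has $k$ outgoing arcs. At most one of these is a port edge. At most one ends at a core vertex in $\{u,v\}$, since the core has no triangle. As $k\ge3$, at least one stays in $C$.

Thus $D[C]$ has a directed walk of length $16k$ from $c$. By the girth condition it repeats no vertex, so $|R_{16k}|>16k$.

At most $8k$ core edges are incident with $u$ or $v$. Counting the arcs with tail in $R_r$ gives, for $16k\le r<L-1$,
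$$i(R_{r+1})\ge(k-1)|R_r|-8k\ge\tfrac32|R_r| .$$
If $|R_{L-1}|\le\varepsilon N$, then lightness gives $|R_{r+1}|\ge\frac54|R_r|$ for all these $r$. By the choice of $L$, this yields $|R_{L-1}|>n$, which is impossible. $\square$

### 3.3 Emptying a trap

**Lemma 3.4.** *Let $T$ be a trap that holds no pebble at the end of the execution. Then some search has both of the following properties.*

(a) *It visits more than $\varepsilon N$ vertices.*

(b) *It is made for a port edge of $T$, or at least $3L$ of the last $2h$ arcs of its path are inner edges of $T$.*

*Proof.* **Choosing the search.** Consider the moment just after the last inner edge of $T$ is inserted. For an initial segment $Y=P_j$ of a strip of $T$, where $j\ge3k$, let $a(Y)$ be $\operatorname{peb}(Y)$ plus the number of port edges directed out of $Y$. Let $\varphi(Y)$ be the number of strip edges directed out of $Y$. From this moment on, (1) gives
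$$a(Y)+\varphi(Y)=l .$$

At this moment $\operatorname{peb}(T)+\operatorname{out}(T)=2l-2$, and the endpoints of the last inner edge hold at least $l$ pebbles. In at least one of the two strips, say $X$, the set $P_{h-2}$ avoids these endpoints. Hence $a(P_{h-2})\le l-2$ in $X$.

The $l-1$ sets $P_{4kj}\setminus P_j$ with $j=L,\,4kL,\dots,(4k)^{l-2}L$ are disjoint subsets of $P_{h-2}$, so one of them holds no pebble. Fix such a $j$, and put $Y=P_j$ and $Z=P_{4kj}$. Pebbles move only to endpoints of the edge being processed, and no later edge meets $Z\setminus Y$. Therefore $Z\setminus Y$ stays free of pebbles, and no later search path starts or ends in it.

At present $a(Y)\le l-2$, so $\varphi(Y)\ge2$. At the end $\operatorname{peb}(T)=0$, so all $2l-2$ port edges leave $T$. Then $a(Y)=l-1$ and $\varphi(Y)=1$. In between, only path reversals change $\varphi(Y)$. We choose the first search in this period whose reversal makes $\varphi(Y)\le1$.

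Let $uv$ be the edge being processed, $Q$ the path found, and $\delta$ its length. All quantities below refer to the state before $Q$ is reversed. In particular, $a(Y)\le l-2$.

A **forward crossing** is a subpath of $Q$ that starts in $Y$, runs through $Z\setminus Y$, and ends outside $Z$. A **backward crossing** is defined in the same way, in the opposite direction. Reversing $Q$ lowers $\varphi(Y)$ by the number of forward crossings minus the number of backward crossings. So there are more forward crossings than backward ones.

Each arc of a crossing changes the index in the strip by at most $k$, so a crossing has at least $(4kj-j)/k\ge3j$ arcs. Let $y$ be the first vertex of the first forward crossing. Then
$$\operatorname{dep}(y)\le\delta-3j .\tag{2}$$

**Proof of (a).** Suppose that (a) fails. Since $j\ge L$, Lemma 3.3 shows that
$$\text{every core vertex of depth at most }\delta-j\text{ is }u\text{ or }v .\tag{3}$$
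Thus a core vertex that precedes a forward crossing on $Q$ must be the first vertex of $Q$.

Coming from outside $Z$, the path can reach $Y$ only by a port edge or a backward crossing. Hence there is a backward crossing between any two forward ones. It follows that the reversal lowers $\varphi(Y)$ by exactly one, so
$$a(Y)=l-2 .\tag{4}$$
It also follows that no backward crossing precedes $y$. So either $Q$ starts at a port vertex $x\in Y$, or its first arc is a port edge ending at a port vertex $x\in Y$. In both cases $x\ne y$, because $y$ has a strip neighbour outside $P_{3k}$.

Since $|Y|=j$, there is an $r$ with $\operatorname{dep}(y)\le r<\operatorname{dep}(y)+j$ such that no vertex of $Y$ has depth $r+1$. The set $R=\{z\in Y:\operatorname{dep}(z)\le r\}$ contains $x$ and $y$, and no arc goes from $R$ to $Y\setminus R$. By Lemma 2.1(b), $R$ contains every pebble of $Y$ and the tail of every arc leaving $Y$. By (2), we have $r+1\le\delta-2j$. Together with (3), this gives three facts:

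1. Every pebble of $Y$ is on $u$ or $v$.
2. Every port edge directed out of $Y$ ends at $u$ or $v$.
3. No arc goes from $u$ or $v$ to a core vertex, since its head would have depth one.

Recall also that $\operatorname{peb}(u)+\operatorname{peb}(v)\le l$, because a search was started.

*Case 1: $Q$ starts at $x$.* Then $uv$ is a port edge, say with $u=x$ and $v$ in the core. This edge is not yet in $D$, and $v$ has no other port edge. Fact 3 gives $\operatorname{peb}(v)=k$. Facts 1 and 2 give
$$a(Y)=\operatorname{peb}(u)\le l-k\le l-3,$$
contradicting (4).

*Case 2: $Q$ starts with a port edge, say $ux$.* As $u$ has no other port edge, $uv$ is a core edge. By Fact 3, each of $u$ and $v$ holds at least $k-1$ pebbles, so $l\ge2k-2\ge4$. By Facts 1 and 2, $Y$ holds no pebble, and the only port edge that can leave $Y$ is the one at $v$. Hence $a(Y)\le1<l-2$, again contradicting (4).

**Proof of (b).** Suppose that $uv$ is not a port edge of $T$, so that $u,v\notin T$. Let $R'$ be the set of vertices reachable from $y$ in $D[T]$. We show that $R'$ holds a pebble.

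We have $|R'\cap X|\ge2$, so Lemma 2.1(b) applies to $R'\cap X$ in the block $X$. If $X$ holds a pebble, then so does $R'$. Otherwise $\operatorname{out}(X)=l$, and at most $a(Y)\le l-2$ of the leaving arcs are port edges. So both cross edges are directed from $X$ to the other strip $X'$, and their tails lie in $R'$. Therefore $|R'\cap X'|\ge2$ and $\operatorname{out}(X')\le l-1$. By (1), $X'$ holds a pebble, and by Lemma 2.1(b) this pebble lies in $R'$.

The search finds a nearest pebble, so $\delta\le\operatorname{dep}(y)+2h$. The crossing that starts at $y$ thus lies within the last $2h$ arcs of $Q$, and it consists of at least $3j\ge3L$ inner edges of $T$. $\square$

*Proof of Theorem 3.1.* Exactly $l$ pebbles remain at the end, so Lemma 3.4 assigns a search to each of at least $q-l$ traps. By (b), one search is assigned to at most $1+2h/(3L)=O(1)$ traps. By (a), there are therefore $\Omega(n/\log n)$ different searches that each visit more than $\varepsilon n/2$ vertices. $\square$

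### 3.4 The case $l\le1$

The assumption $l\ge2$ cannot be dropped.

**Proposition 3.5.** *If $l\le1$, then every sparse graph has an execution without any search.*

*Proof.* Let $D^*$ be the final digraph of an arbitrary execution. We insert every edge with its direction in $D^*$, so its tail always has a pebble at the time of insertion. For $l=0$, this suffices.

For $l=1$, every vertex reaches a pebble in $D^*$ by (1). At each vertex without a pebble in $D^*$, mark the first arc of a shortest path to a pebble. Insert the unmarked arcs first, and then the marked arcs in non-increasing order of the lengths of these paths. When an arc is inserted, its head either has a pebble in $D^*$ or still lacks its marked arc. So both endpoints hold a pebble. $\square$

## 4 Graphs with rejected edges

In this section, the input need not be sparse, so the general bound $O(nm)$ may be cubic. The proofs apply equally to depth-first search.

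### 4.1 Lower bounds

If $k\ge2$, then a graph on $n\ge3$ vertices with a vertex of degree one has no tight spanning subgraph. On such a graph, the game never stops early.

**Theorem 4.1.** *Let $k\ge2$. For every large $n$, there is a graph on $n$ vertices, of maximum degree $4k+1$, on which every execution of Algorithm 1 has cost $\Omega(n^2)$.*

*Proof.* Attach a vertex of degree one to $F_{n-1}$. The resulting graph is still $\varepsilon(n-1)$-light. It has more than $2k(n-1)$ edges and at most $kn$ are accepted, so $\Omega(n)$ are rejected. By Lemmas 2.1(a) and 1.3, each rejection visits more than $\varepsilon(n-1)$ vertices. $\square$

**Proposition 4.2.** *Let $k\ge2$, and let $G$ be $K_{n-1}$ with a vertex of degree one attached. Under a uniformly random edge order, the expected cost is $\Omega(n^3)$.*

*Proof.* Let $M=8kn$. Any $r$ given edges are all among the first $M$ with probability at most $(c/n)^r$, for a constant $c$. For a small constant $\gamma>0$, the probability that the first $M$ edges do not form a $\gamma n$-light graph is therefore at most
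$$\sum_{1\le s\le\gamma n}\binom ns\binom{s^2}{\lceil6s/5\rceil}\Big(\frac cn\Big)^{\lceil6s/5\rceil}\le\sum_{s\ge1}\big(c'\gamma^{1/5}\big)^s\le\frac14 ,$$
where $c'$ depends only on $c$.

Next we use a sampling argument in the manner of Karger [13]. Let $W_t$ count the unprocessed edges whose endpoints are not linked after $t$ edges have been processed. This sequence is non-increasing, and the next edge is accepted with conditional probability at least $W_t/m$. Hence $kn\ge M\,\mathbb E[W_M]/m$. By Markov's inequality, $W_M\le m/2$ with probability at least $3/4$.

So with probability at least $1/2$, the graph $H$ accepted after $M$ steps is $\gamma n$-light, and at least $m/2-M$ later edges have both endpoints in a block of $H$. Let $K$ be such a block for the edge $uv$, and let $R$ be the block visited when $uv$ is rejected. Then $R\cap K$ is a block of $H$ containing $u$ and $v$, so $|R|>\gamma n$ by Lemma 1.3. $\square$

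### 4.2 Random vertex order

We now show that Theorem 4.1 is tight up to a logarithmic factor. The order is the vertex-by-vertex order of [7] with the vertices shuffled, which is called NBasic in [8].

> **Algorithm 2: Basic Pebble Game with random vertex order**
>
> **Input:** A graph $G=(V,E)$.
>
> **Output:** A largest sparse subgraph of $G$.
>
> **Method:** Choose a uniformly random order $v_1,\dots,v_n$ of $V$. Play Algorithm 1 in $n$ phases. Phase $t$ processes the remaining edges at $v_t$ in an arbitrary order.

**Theorem 4.3.** *For every $0\le l<2k$ and every simple graph on $n$ vertices, Algorithm 2 runs in $O(n^2\log n)$ expected time.*

The proof combines backwards analysis [14] with a union-by-size charging argument. Sampling vertices to create large connected pieces is also the idea of star contraction [15].

We begin with two facts about components. The first is well known, and the second strengthens the bound on the total size of the components in [7, Lemma 2.3].

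**Lemma 4.4.** *All inclusion-wise maximal sparse subgraphs of a graph have the same components.*

*Proof.* Let $H$ and $H'$ be two such subgraphs. By symmetry, it suffices to show that every block $X$ of $H'$ lies in a block of $H$. Let $K_1,\dots,K_r$ be the components of $H$ that meet $X$ in at least two vertices. Let $e_0$ be the number of edges of $H'[X]$ inside none of them. These edges belong to $H$ by maximality. Since $H'$ is sparse,
$$k|X|-l\le e_0+\sum_i\big(k|X\cap K_i|-l\big).$$
So the set $W=X\cup K_1\cup\dots\cup K_r$ induces in $H$ at least
$$e_0+\sum_i\big(k|K_i|-l\big)\ge k|X|-l+k\sum_i|K_i\setminus X|\ge k|W|-l$$
edges, and is a block. $\square$

For a vertex $v$ of a sparse graph, choose a largest component containing $v$, if there is one, and call it the **main component** of $v$. Let $\sigma(v)$ be the total size of the other components containing $v$.

**Lemma 4.5.** *Every sparse graph on $n$ vertices satisfies $\sum_v\sigma(v)\le4kn$.*

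*Proof.* List the components as $K_1,K_2,\dots$ in non-increasing order of size, and put $b_i=|K_i\cap(K_1\cup\dots\cup K_{i-1})|$. Then $\sum_v\sigma(v)=\sum_ib_i|K_i|$. The components are edge-disjoint, so for every $r$,
$$0\le f(K_1\cup\dots\cup K_r)\le rl-k\sum_{i\le r}b_i .$$
Thus $\sum_{i\le r}b_i\le2r$, and partial summation gives $\sum_ib_i|K_i|\le2\sum_i|K_i|$. Finally, $K_i$ induces $k|K_i|-l\ge|K_i|/2$ edges, so $\sum_i|K_i|\le2kn$. $\square$

From now on we ignore early termination, which can only lower the cost. Let $S_t=\{v_1,\dots,v_t\}$, and let $H_t$ be the accepted graph after phase $t$. Write $\sigma_t$ for $\sigma$ in $H_t$. Let $U_t$ be the set of edges of $G$ whose endpoints lie outside $S_t$ and are not linked in $H_t$.

The graph $H_t$ is a maximal sparse subgraph of the graph formed by the edges meeting $S_t$. By Lemma 4.4, its components depend only on the set $S_t$, and hence so do $\sigma_t$ and $U_t$.

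**Lemma 4.6.** $\sum_{t=0}^{n-1}\mathbb E|U_t|=O(n^2\log n)$.

*Proof.* Let the **owner** of an edge of $U_t$ be the endpoint whose main component in $H_t$ is larger. A missing component has size zero, and ties are broken by a fixed numbering of $V$. Let $z_t$ be the number of edges of $U_t$ owned by $v_{t+1}$. Given $S_t$, the vertex $v_{t+1}$ is uniform in $V\setminus S_t$, so $\mathbb E|U_t|=(n-t)\,\mathbb E z_t$. It suffices to prove that $\sum_t\mathbb Ez_t=O(n\log n)$.

Accepted edges contribute at most $kn$ to $\sum_tz_t$. Let $vw$ be a rejected edge counted by $z_t$, where $v=v_{t+1}$. Then $v$ and $w$ lie in a component $K$ of $H_{t+1}$. A block has no isolated vertex, so $H_{t+1}[K]$ has an edge $g$ at $w$. Since $G$ is simple and $vw$ was rejected, $g$ does not meet $v$. Hence $g$ belongs to $H_t$, and $|K|\ge3$.

Let $c_t(g)$ be the size of the component of $H_t$ containing both endpoints of $g$, or $1$ if there is none. This quantity never decreases with $t$, and $c_{t+1}(g)=|K|$.

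*Case 1: $c_t(g)\le\frac23|K|$.* Charge $vw$ to $g$. An accepted edge is charged at most twice in a phase, and in at most $\log_{3/2}n$ phases. So this case contributes $O(n\log n)$.

*Case 2: $c_t(g)>\frac23|K|$.* Then $g$ lies in a component $B$ of $H_t$ with $B\subseteq K$ and $|B|>\frac23|K|$. As $v$ is the owner, it lies in a component $A$ of $H_t$ with $|A|\ge|B|$. We have $A\ne B$, since $v$ and $w$ are not linked in $H_t$. Therefore
$$|A\cup B|\ge2|B|-1>\tfrac43|K|-1\ge|K| ,$$
and so $A\not\subseteq K$. Thus $v$ lies in a component $K'\ne K$ of $H_{t+1}$ with $|K'|>\frac23|K|$.

If $K$ is the main component of $v$ in $H_{t+1}$, then this gives $|K|\le\frac32\sigma_{t+1}(v)$. The other components at $v$ have total size $\sigma_{t+1}(v)$. Hence Case 2 occurs for at most $\frac52\sigma_{t+1}(v_{t+1})$ edges of this phase.

Given $S_{t+1}$, the function $\sigma_{t+1}$ is fixed and $v_{t+1}$ is uniform in $S_{t+1}$. By Lemma 4.5, $\mathbb E\,\sigma_{t+1}(v_{t+1})\le4kn/(t+1)$. Summing over $t$ gives $O(n\log n)$. $\square$

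*Proof of Theorem 4.3.* Call an edge **regular** if the edge processed just before it belongs to the same phase and was rejected. At most $(k+1)n$ edges are not regular, and together they cost $O(n^2)$.

Let $e=vw$ be a regular edge of phase $s$, where $v=v_s$, and let $e'=vw'$ be its predecessor. Let $\tau(e)$ be the number of indices $t\in\{0,\dots,s-1\}$ such that no component of $H_t$ contains all of $v,w,w'$. These indices form an initial segment containing $0$. Put $\tau=\tau(e)$.

We claim that every arc traversed while processing $e$ meets $S_\tau$. This is clear if $\tau=s$. Otherwise, a component $K$ of $H_\tau$ contains $v,w,w'$. After the rejection of $e'$, the block $K$ holds $l$ pebbles by Lemma 2.1(a), so no arc leaves it. Reversals inside $K$ preserve this. Hence all searches for $e$ stay inside $K$, and all edges induced by $K$ belong to $H_\tau$. This proves the claim.

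Consequently, every visited vertex other than $v$ and $w$ lies in $S_\tau$ or is an out-neighbour of a vertex of $S_\tau$. Each search for $e$ thus visits at most $2+(k+1)\tau$ vertices, and $e$ costs $O(\tau(e))$.

It remains to sum $\tau(e)$. Fix $t$, and suppose that it is counted in $\tau(e)$. Then at least one of $e$ and $e'$ is not inside the main component of $v$ in $H_t$. That edge either belongs to $U_t$ or lies in another component at $v$. Over all phases after $t$, there are at most $|U_t|+\sum_v\sigma_t(v)$ such edges. Each occurs at most once as $e$ and at most once as $e'$. By Lemma 4.5,
$$\sum_{e\text{ regular}}\tau(e)\le2\sum_{t=0}^{n-1}\big(|U_t|+4kn\big).$$
By Lemma 4.6, the expectation of the right-hand side is $O(n^2\log n)$. $\square$

## 5 Open questions

The main question is whether Theorem 3.1 holds for $(2,2)$-tight and $(2,3)$-tight graphs. Our traps do not work for $k=2$, because inserting a port edge can then recover the trapped pebble without exploring the core; see Case 1 of Lemma 3.4. The proof also relies on each search finding a pebble nearest to the pair $\{u,v\}$. It does not cover depth-first search, searches from one chosen endpoint, or the precomputed orientations of the two-phase heuristics in [8].

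Two logarithmic gaps remain. On tight graphs in the range of Theorem 3.1, the worst-case cost of the best execution lies between $\Omega(n^2/\log n)$ and $O(n^2)$. On general simple graphs with $k\ge2$, it lies between $\Omega(n^2)$ and $O(n^2\log n)$. In particular, we do not know whether Algorithm 2 runs in $O(n^2)$ expected time.

## References

[1] M. Loréa. On matroidal families. *Discrete Mathematics* 28, 1979.

[2] D. J. Jacobs and B. Hendrickson. An algorithm for two-dimensional rigidity percolation: the pebble game. *Journal of Computational Physics* 137, 1997.

[3] A. R. Berg and T. Jordán. Algorithms for graph rigidity and scene analysis. *European Symposium on Algorithms*, 2003.

[4] A. Lee and I. Streinu. Pebble game algorithms and sparse graphs. *Discrete Mathematics* 308, 2008.

[5] B. Deák and P. Madarasi. Quadratic-time algorithm for the maximum-weight $(k,\ell)$-sparse subgraph problem. arXiv:2511.20882, 2025.

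[6] B. Deák and P. Madarasi. Asymptotically faster algorithms for recognizing $(k,\ell)$-sparse graphs. arXiv:2604.13025, 2026.

[7] L. Matúz. *Pebble Game algorithms and their implementations*. OTDK paper, Eötvös Loránd University, 2023.

[8] P. Madarasi. Efficient algorithms and implementations for extracting maximum-size $(k,\ell)$-sparse subgraphs. arXiv:2511.16877, 2025.

[9] C. F. Moukarzel. An efficient algorithm for two-dimensional central-force rigidity. arXiv:physics/9612013.

[10] B. Bollobás. *Random Graphs*, second edition. Cambridge University Press, 2001.

[11] S. Hoory, N. Linial, and A. Wigderson. Expander graphs and their applications. *Bulletin of the American Mathematical Society* 43, 2006.

[12] D. Garamvölgyi, T. Jordán, and Cs. Király. Count and cofactor matroids of highly connected graphs. arXiv:2209.06204.

[13] D. R. Karger. Random sampling and greedy sparsification for matroid optimization problems. *Mathematical Programming* 82, 1998.

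[14] R. Seidel. Backwards analysis of randomized geometric algorithms. In *New Trends in Discrete and Computational Geometry*. Springer, 1993.

[15] S. Apers, Y. Efron, P. Gawrychowski, T. Lee, S. Mukhopadhyay, and D. Nanongkai. Cut query algorithms with star contraction. *IEEE Symposium on Foundations of Computer Science*, 2022.
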